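# Lower Bounds on Representative Samples of Partial Recursive Functions

Claude

*Autonomous unpublished manuscript*

A sample of a function is representative if all shortest programs for the sample are programs for the function. Schubert showed that a function computed by an n-bit program has a representative sample of fewer than $2^{n+1}$ elements. Two limits are placed here on improvements of this bound. Both concern the smallest representative sample, and both hold for optimal machines in the sense of Kolmogorov. First, on every optimal machine and for all large n, some function computed by a program of at most n bits needs $\Omega(2^{4n/7}/n)$ elements. Thus the square-root bound suggested by the theory of teaching fails for partial functions, whichever optimal machine is used. Second, for every $\epsilon>0$ there is an optimal machine, depending on $\epsilon$, on which $2^{(1-\epsilon)n}$ elements are needed. Thus Schubert's exponent cannot be lowered for the class of optimal machines. The second result rests on an on-line form of Kneser's coloring problem, which is treated by means of probabilistically checkable proofs.

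## 1. INTRODUCTION

A learner who always adopts a shortest program consistent with the data can be taught any programmable function by finitely many examples. Schubert (1974) proved this and called such a set of examples a representative sample. His Theorem 2 bounds the cardinality of an irredundant representative sample by the number of programs no longer than a given program for the function. It allows one example for each competing program. One may ask whether well-chosen examples can always do much better.

There is some reason to expect that they can. Kushilevitz et al. (1996) showed that in any class of m total binary functions, $O(\sqrt m)$ examples suffice on average to distinguish a member from the rest, and that projective planes attain this order. Hernández-Orallo and Telle (2018) applied the upper bound to the teaching of total functions on universal machines. This suggests $2^{n/2}$ as the proper scale for n-bit programs. Moreover, a hard class of functions cannot simply be planted in an optimal machine, because the machine may have unforeseen short programs for them. No earlier lower bound with exponent above 1/2 appears to be known for the functions computed by n-bit programs on optimal machines.

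Section 2 fixes the terminology. In Section 3 the exponent 4/7 is obtained for every optimal machine, using the geometry of a symplectic space.

In Section 4 the exponent $1-\epsilon$ is obtained for an optimal machine built for the given $\epsilon$. The proof depends on a game in which large subsets of an N-element set must be colored as they arrive, with disjoint sets receiving different colors. Lovász (1978) determined the number of colors needed when all subsets of a given size are presented. Here only a nearly linear number of subsets can be afforded, since each needs a program of its own. Sections 5 and 6 show that $N^{1+\eta}$ adaptively chosen sets of size at least $N^{1-\eta}$ force $\Omega_\eta(N)$ colors. Three substantial results are quoted without proof: a decodable PCP, the plane-versus-point test, and Friedgut's junta theorem.

## 2. REPRESENTATIVE SAMPLES ON OPTIMAL MACHINES

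Programs are binary strings, with length measured in bits. The partial function computed by machine M with program p is written $\phi^M_p$.

DEFINITION. A string p is a *program for* $\phi$ if $\phi\subseteq\phi^M_p$, and a *strict program for* $\phi$ if $\phi=\phi^M_p$. A *sample* of $\phi$ is a finite subset of $\phi$. It is *representative* if each of its shortest programs is a program for $\phi$.

DEFINITION. M is *optimal* if for every machine M′ there is a constant c such that each function $\phi^{M'}_p$ has a strict M-program of length at most $|p|+c$.

DEFINITION. $R_M(n)$ is the least s such that every function with a strict M-program of length at most n has a representative sample of at most s elements.

*Remarks.* (i) $R_M$ is nondecreasing, and Schubert's bound gives $R_M(n)<2^{n+1}$.

(ii) Strictness makes lower bounds stronger. A short program is a program for all subsets of the function it computes, including subsets with no short description. These are not admitted as examples here.

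(iii) The hard functions constructed below are finite and binary-valued, that is, they are decision tables.

LEMMA 1. *Suppose that $\phi$ has no program of length at most l, but every sample of $\phi$ with fewer than s elements has one. Then every representative sample of $\phi$ has at least s elements.*

*Proof.* A shortest program for a smaller sample has length at most l, and so is not a program for $\phi$. ∎

Both constructions offer a function, wait until a short program for it appears, and then make another offer. A counting argument shows that some wait never ends. Treating the machine as an opponent in this way is standard in the theory of program size (Muchnik et al., 2010).

## 3. A LOWER BOUND FOR EVERY OPTIMAL MACHINE

THEOREM 1. *For every optimal machine M there is a constant $c>0$ such that $R_M(n)\ge c\,2^{4n/7}/n$ for all sufficiently large n.*

*Proof.* Let $q=2^m$, and give $\mathbb F_q^8$ a nondegenerate alternating form. Let V be the set of *points*, meaning one-dimensional subspaces. Then $q^7<\#V<2q^7$.

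(a) *At most $q^3+1$ points can be pairwise nonorthogonal.* This is the rank argument of Blokhuis and Moorhouse (1995). The Gram matrix of r such points has rank at most 8, and so does the matrix obtained by raising its entries to the power $2^i$. The entrywise product of these matrices for $0\le i<m$ has rank at most $8^m=q^3$. Its entries are $(q-1)$th powers, so they are 0 on the diagonal and 1 elsewhere. Its rank is therefore at least $r-1$.

(b) *A family of sets.* Write the space as an orthogonal sum of two four-dimensional spaces. Since q is even, the first contains $q^2+1$ pairwise nonorthogonal points, namely those of an elliptic quadric whose polar form is the given form. Choose a vector o on each of these points, and choose a totally isotropic two-dimensional subspace $\pi$ of the second summand. Let Z consist of the points spanned by the vectors $o+z$ with $z\in\pi$. Then $\#Z=q^2(q^2+1)$. Each point of Z is orthogonal to $q^2-1$ other points of Z and nonorthogonal to $q^4$.

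By Witt's theorem, the isometries act transitively on points, on ordered pairs of distinct orthogonal points, and on ordered nonorthogonal pairs. A random isometric image of Z thus contains a given point u with probability $\mu=\#Z/\#V$, where $q^{-3}/2\le\mu\le q^{-3}$. Given that it contains u, it contains another point v with probability $q^4/q^7=q^{-3}$ if $v\not\perp u$. If $v\perp u$, the probability is $(q^2-1)/(q+\dots+q^6)\le q^{-4}$.

Fix an integer j, to be chosen below. Take $N=2^{7m-j}$ independent images $Z_1,\dots,Z_N$, and put $B_u=\{a\mid u\in Z_a\}$ and $b=N\mu\ge 2^{-j-1}q^4$. For large m there is an outcome such that, for all $u\ne v$,

$$\#B_u\ge \tfrac34 b,\qquad \#(B_u\cap B_v)\le\begin{cases}2b/q^3&\text{if }u\not\perp v,\\ m&\text{if }u\perp v.\end{cases}\tag{1}$$

Indeed, Chernoff's inequality bounds the failure probability of each of the first two conditions by $e^{-\Omega(q)}$. In the third, the mean is at most 1, so the failure probability is at most $1/m!$. There are only $O(2^{14m})$ conditions. Take the first such outcome found by exhaustive search, and let $g_a$ be the characteristic function of $Z_a$ on V.

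(c) *The functions.* Call the M-programs of length at most $7m-4$ *colors*. Their number K is less than $q^7/8$. Treat the points one at a time. When u is reached, set $f_u(u)=1$, and set $f_u(v)=0$ for all other $v\perp u$. Then repeat the following step.

> Search by dovetailing for a color p which is a program for the present finite function $f_u$. When one is found, say that u *holds* p. If no earlier point holds p, go on to the next point. Otherwise choose an earlier holder v of p, and set $f_u(v)=0$. If u now holds $q^3/4$ colors, go on to the next point.

Here $\phi^M_p(v)=1$, so p is never found again for u. The holders of any one color are pairwise nonorthogonal, by the initial values of their functions.

Suppose that every search ends. At most K points are the first holder of some color. Every other point holds $q^3/4$ colors, so by (a) there are at most $4K(q^3+1)/q^3\le5K$ of these. Then $\#V\le6K<q^7$, which is false. Hence the search for some u never ends. The resulting function $f_u$ has no program of length at most $7m-4$.

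(d) *Samples.* At most $q^3/4$ zeros were added to this $f_u$ after its initialization. By (1), at least $3b/4-b/2=b/4$ of the functions $g_a$ agree with $f_u$ at u and at all the added zeros. Each initial zero excludes at most m of these functions. Thus every sample of fewer than $b/(4m)$ elements is contained in some $g_a$.

(e) *Program lengths.* A single auxiliary machine, independent of j and m, computes each $g_a$ from $7m-j+O(\log j)$ bits. Its program consists of a self-delimiting code for j followed by a, and m is recovered from the length. By simulating (c), the same machine computes each $f_u$ strictly from $7m+O(\log j)$ bits.

By optimality, j can be fixed so that every $g_a$ has an M-program of length at most $7m-4$. Lemma 1 now gives $R_M(7m+O(1))\ge b/(4m)=\Omega(2^{4m}/m)$. The theorem follows because $R_M$ is nondecreasing. ∎

## 4. ON-LINE COLORING AND EXPONENTS CLOSE TO ONE

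DEFINITION. In the *coloring game* on a finite set $\Omega$, Proposer names subsets of $\Omega$ one at a time. Painter gives each a color before seeing the next. Proposer wins as soon as two disjoint sets have the same color.

THEOREM 2. *For every $\eta\in(0,1)$ there are $\delta>0$ and an integer t with the following property. Let $N=D^t$, where D is a sufficiently large power of 2, and let Painter have at most $\delta N$ colors. Then Proposer can win on an N-element set by naming at most $N^{1+\eta}$ sets, each with at least $N^{1-\eta}$ elements.*

*Remark.* In particular, if the $\lceil N^{1-\eta}\rceil$-element subsets are colored with $\delta N$ colors, a disjoint pair of the same color can be found deterministically with $N^{1+\eta}$ queries. The randomized algorithm of Haviv (2022) handles any number of colors below Lovász's bound, but its cost is exponential in the size of the sets. No claim about running time is made here.

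Theorem 2 is proved in Section 6. Its consequence for representative samples is drawn first.

THEOREM 3. *For every $\epsilon\in(0,1)$ there is an optimal machine M such that $R_M(n)\ge2^{(1-\epsilon)n}$ for all sufficiently large n.*

*Proof.* Let $M_0$ be any optimal machine. Apply Theorem 2 with $\eta=\epsilon/2$, and choose $d\ge1$ with $2^{3-d}\le\delta$. For each sufficiently large multiple l of t, play the game on $\Omega=\{0,1\}^l$. The colors are the $M_0$-programs of length at most $l+2-d$. The game is finite, so a winning strategy for Proposer can be computed from l.

When Proposer names the set $Q_i$, define the finite function $f_i$ by

$$\begin{aligned}f_i\langle l,0,a\rangle&=0&&\text{for all }a\in\Omega,\\ f_i\langle l,1,i\rangle&=1,\\ f_i\langle l,1,j\rangle&=0&&\text{for all }j<i\text{ with }Q_j\cap Q_i=\varnothing.\end{aligned}$$

Search for a color which is an $M_0$-program for $f_i$, and take the first one found as Painter's reply. Disjoint sets have incompatible functions, so they never receive the same color. Since Proposer's strategy is winning, some search never ends. Let f be the function concerned.

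For $a\in\Omega$, let $g_a\langle l,0,a'\rangle$ be 1 if $a'=a$ and 0 for the other $a'\in\Omega$. Once $Q_i$ has been named, let $g_a\langle l,1,i\rangle$ be 1 if $a\in Q_i$ and 0 otherwise. Leave $g_a$ undefined elsewhere. If $a\in Q_i$, then $g_a$ agrees with $f_i$ throughout the domain of $f_i$, except at $\langle l,0,a\rangle$. Thus every sample of f with fewer than $2^{(1-\eta)l}$ elements lies in some $g_a$, while f itself lies in none.

Define M as follows.

- The program $0^dp$ computes $\phi^{M_0}_p$.
- The program $10a$ computes $g_a$.
- The program $11w$, with $|w|=\lceil(1+\eta)l\rceil$, computes the function $f_i$ of game l whose number is given by w, provided that move is reached.

In all other cases the empty function is computed. The length of w determines l, so M is well defined. It is optimal because of the first clause.

No M-program of length at most $l+2$ is a program for f. Programs of the first kind are excluded by the unending search. The functions of other games have domains disjoint from that of f. In game l, no $g_a$ contains f, and the programs of the third kind are too long. By Lemma 1,

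$$R_M(\lceil(1+\eta)l\rceil+2)\ge2^{(1-\eta)l}.$$

The admissible values of l are t apart, and $(1-\eta)/(1+\eta)>1-\epsilon$. The theorem follows. ∎

## 5. READING LONG WORDS THROUGH SMALL TABLES

Proposer will need to infer a few long words from choices which Painter makes in small sets. This section puts known results on probabilistically checkable proofs into the required form. The transformations are adaptations of those of Moshkovitz and Raz (2010) and Dinur and Harsha (2013).

Throughout the section, $\Gamma$ is a finite alphabet, and $\mathcal L\subseteq\Gamma^\nu$ is a nonempty set recognized by a circuit of size at most S, where $S\ge\nu$. For $\Lambda\subseteq\mathcal L$ write $\Lambda[r]=\{z_r\mid z\in\Lambda\}$. Constant factors may depend on $\Gamma$ and on the soundness parameters. It is essential that *the exponents in "poly" are absolute* and that *list sizes depend on neither $\Gamma$ nor S*.

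Two theorems are quoted.

FACT A (Gur et al., 2025, Theorem 1.6). *For every $\epsilon>0$ there is L such that every $\mathcal L$ has a system of $O(S^2)$ variables and two-variable constraints, over an alphabet of size $O(1)$, with the following properties.*

(i) *Each position $r\le\nu$ has a distribution on the constraints, and a rule which decodes a constraint and values of its variables to a symbol of $\Gamma\cup\{\bot\}$.*

(ii) *Each $z\in\mathcal L$ has an assignment which satisfies all constraints and always decodes to $z_r$.*

(iii) *For any assignment there is $\Lambda\subseteq\mathcal L$ with $\#\Lambda\le L$ such that, for uniform r, the probability that the chosen constraint is satisfied and decodes outside $\Lambda[r]$ is at most $\epsilon$.*

FACT B (Raz and Safra, 1997; see also Moshkovitz and Raz, 2008). *There is an absolute constant c such that for every $\epsilon\in(0,1/2)$ there is L with the following property. Let $m\ge3$, and let F be a finite field with $\#F\ge(md/\epsilon)^c$. For every $A:F^m\to F$ there are polynomials $P_1,\dots,P_L$ of degree at most d such that, however polynomials of degree at most d are assigned to the planes, the following event has probability at most $\epsilon$: the polynomial of a random plane agrees with A at a random point of that plane, but is not the restriction of any $P_i$.*

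Some formulations let the list depend on the polynomials of the planes. To pass to the form above, take instead all polynomials which agree with A on a fraction at least $\epsilon/L$ of the points. The Johnson bound limits their number, and the error at most doubles.

Three elementary observations will also be used.

*Fingerprints.* For any K and any $w\ge2$ there are $3\cdot2^wK$ linear maps $\chi_j:\{0,1\}^K\to\{0,1\}^w$ such that distinct strings have equal images for at most a fraction $2^{1-w}$ of the indices j. Random maps have this property with positive probability, by Chernoff's inequality. A string can be recovered linearly from all its images.

*Small supports.* For a distribution on v objects and any $g\ge2$, there is a distribution on at most $g^2v^2$ tuples of length g whose coordinates are pairwise independent and have the given law. This follows from Carathéodory's theorem.

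*Frequent elements.* Let X be a random set of at most k elements. Call an element $\gamma$-*frequent* if it belongs to X with probability at least $\gamma$. There are at most $k/\gamma$ such elements. Two independent copies of X share an infrequent element with probability at most $k\gamma$.

DEFINITION. A *window system* for $\mathcal L$ is a distribution on a finite set of *windows*. Each window W has a position $r(W)$, a finite set of *labels*, and a map decoding its labels into $\Gamma$. The position of a random window is uniform. Each $z\in\mathcal L$ gives each window a *true* label, which decodes to $z_{r(W)}$.

DEFINITION. A *decoder* is a window system together with a random *cell* U, jointly distributed with W. A label of W gives a value to each cell which can occur with W. The true labels of a word agree on the value of each cell.

The decoder is $(L,\epsilon)$-*sound* if every assignment A of values to the cells has a list $\Lambda\subseteq\mathcal L$, with $\#\Lambda\le L$, such that for every labeling of the windows

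$$\Pr\big[\text{the label of }W\text{ gives }U\text{ the value }A(U)\text{ and decodes outside }\Lambda[r(W)]\big]\le\epsilon .$$

By averaging, the same bound holds for a random label which is independent of U given W.

DEFINITION. A *reader* is a window system together with a random *table* Y. Each table contains g windows $W_1,\dots,W_g$, where g is a constant. The random window is $W=W_I$, with I uniform and independent of Y. The labels of Y are certain labelings of its windows, including all the true ones.

The reader is $(k,L,\epsilon)$-*sound* if, whenever at most k labels are listed for each table, there is $\Lambda\subseteq\mathcal L$ with $\#\Lambda\le L$ such that the following holds. Draw W, and then draw Y and Y′ independently given W. The probability that a listed label of Y and a listed label of Y′ give W the same label, and that this label decodes outside $\Lambda[r(W)]$, is at most $\epsilon$.

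The *size* of a decoder or reader is its number of windows, cells and tables. Its *complexity* is at most $\kappa$ if labels are $\kappa$-bit strings and, for each window or table, circuits of size at most $\kappa$ recognize its labels and compute any one decoded symbol or cell value.

LEMMA 2. *For every $\epsilon>0$ there is L such that every $\mathcal L$ has an $(L,\epsilon)$-sound decoder of size $\mathrm{poly}(S)$ and complexity $\mathrm{poly}(\log S)$.*

*Proof.* Let L′ be the list size in Fact B for error $\epsilon/3$. Apply Fact A with error $\epsilon/(3L')$. Identify its variables with points of $H^m$, where $\#H=\lceil\log S\rceil$ and $m\ge3$ is as small as possible. Put $d=m\cdot\#H$. Take a field F of size $q=\mathrm{poly}(\log S)$ which contains H and the alphabet, is large enough for Fact B, and satisfies $(L'd+4)/q\le\epsilon/3$. Then $q^m=\mathrm{poly}(S)$.

A window consists of a uniform position r, a constraint drawn for r with variables $v_1,v_2$, and three uniform points $v_3,v_4,v_5\in F^m$. Define $\psi:F^5\to F^m$ by $\psi(s)=\sum s_iv_i$. A label is a polynomial G on $F^5$ of degree at most d, constant on the fibers of $\psi$, whose values at the first two unit vectors satisfy the constraint and decode to a symbol of $\Gamma$. The cell is $\psi(s)$ for uniform s, and it receives the value $G(s)$. The true label is $P\circ\psi$, where P is a fixed polynomial of degree at most d extending the assignment in Fact A(ii). The bounds on size and complexity follow.

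Given A, take the polynomials $P_i$ of Fact B. Each defines an assignment to the variables, with values outside the alphabet replaced arbitrarily. Let $\Lambda$ be the union of the lists which Fact A gives for these assignments. The probability that G equals some $P_i\circ\psi$ and decodes outside $\Lambda[r]$ is at most $\epsilon/3$.

To treat the other labels, generate s as $s^0+y s^1+z s^2$, with all five quantities uniform. Except with probability at most $2/q$, the last three coordinates of $s^0,s^1,s^2$ form a nonsingular matrix. In that case their images under $\psi$ are uniform and independent. Except with further probability at most $2/q$, these images parametrize a uniformly distributed plane. The label G induces a polynomial on this plane, independently of the tested point. If G differs from all the $P_i\circ\psi$, the induced polynomial is a restriction of some $P_i$ with probability at most $L'd/q$, since this requires agreement at $s^0$. By Fact B, the total error is at most $2\epsilon/3+(L'd+4)/q\le\epsilon$. ∎

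LEMMA 3. *For all k and $\epsilon>0$ there are $k_2$ and $\epsilon_1>0$ such that an $(L,\epsilon_1)$-sound decoder of size v and complexity $\kappa$ yields a $(k,k_2L,\epsilon)$-sound reader of size $O(v^3)$ and complexity $O(\kappa)$.*

*Proof.* Put

$$\gamma=\frac{\epsilon}{4k},\quad k_1=\Big\lceil \frac k\gamma\Big\rceil,\quad g=\Big\lceil\frac{4k}{\epsilon}\Big\rceil,\quad \gamma'=\frac{\epsilon}{4g^2k_1},\quad k_2=\Big\lceil\frac{k_1}{\gamma'}\Big\rceil,\quad \epsilon_1=\frac{\epsilon}{4k_1k_2}.$$

A table consists of a random cell U and g windows. Given U, these windows are pairwise independent, have the conditional law of W, and are drawn from a small support. A label of the table is a labeling of its windows in which all give U the same value.

Suppose lists are given for the tables. Call a label of W frequent if it is $\gamma$-frequent among the labels induced by the list of a random table given W. Call a value of U frequent if it is $\gamma'$-frequent among the values given by the frequent labels of a random window given U. A window has at most $k_1$ frequent labels, and a cell has at most $k_2$ frequent values. Cover the frequent values by $k_2$ assignments, and let $\Lambda$ be the union of their lists.

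Suppose that the lists of Y and Y′ induce a common label $\alpha$ on $W=W_I$ which decodes outside $\Lambda[r(W)]$. Let U be the cell of Y. Then one of four events occurs.

(i) The label $\alpha$ is infrequent. This has probability at most $k\gamma$.

(ii) Two windows of Y, with distinct indices, have frequent labels giving U the same infrequent value. This has probability at most $g^2k_1\gamma'$.

(iii) Event (ii) fails, and $\alpha$ is frequent but gives U an infrequent value. When (ii) fails, a listed label of Y with an infrequent value at U is frequent at no more than one index. So this has probability at most $k/g$.

(iv) Both $\alpha$ and its value at U are frequent. The pair $(W,U)$ has its original distribution, so this has probability at most $k_1k_2\epsilon_1$.

Each of the four bounds is at most $\epsilon/4$. ∎

LEMMA 4. *For every $\epsilon>0$ there are k and $\epsilon_2>0$ such that a $(k,L,\epsilon_2)$-sound reader of size v and complexity $\kappa$ yields an $(L,\epsilon)$-sound decoder of size $\mathrm{poly}(v\kappa)$ and complexity $\mathrm{poly}(\log\kappa)$.*

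*Proof.* Let $L_0$ be the list size of Lemma 2 for error $\epsilon/4$. Put $g'=\lceil4/\epsilon\rceil$, $k=g'L_0$ and $\epsilon_2=\epsilon/(4g'^2)$. Choose fingerprints $\chi_j$ for $\kappa$-bit strings with $g'^2k^22^{1-w}\le\epsilon/4$.

Encode a label $(\alpha_1,\dots,\alpha_g)$ of a table Y by the word whose symbol in position $(i,j)$ consists of the decoded symbol of $\alpha_i$ together with $\chi_j(\alpha_i)$. The encoding is one-to-one, and these words are recognized by a circuit of size $\mathrm{poly}(\kappa)$. Lemma 2 supplies an $(L_0,\epsilon/4)$-sound *inner* decoder for them.

Given W and j, a *probe* is a triple $(Y,I,W')$. Here $(Y,I)$ is drawn given W, and W′ is a window of the inner decoder of Y, drawn given that its position is $(I,j)$. A new window consists of W, a uniform j, and g′ pairwise independent probes drawn from a small support. Its position is $r(W)$. Its labels are the tuples of inner labels which all decode to the same symbol, and such a tuple is decoded to the first component of that symbol. To draw a cell, choose a uniform probe number $\iota$ and an inner cell U′ given that probe's W′. The new cell is $(\iota,Y,U')$. Values and true labels are inherited from the inner decoders. The size and complexity are as stated.

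An assignment to the new cells gives an inner list for each pair $(\iota,Y)$, and so at most k labels for each Y. Let $\Lambda$ be the list supplied by the reader. For a labeled new window, call a probe *explained* if the common decoded symbol occurs at position $(I,j)$ in the encoding of a listed label of its table.

By inner soundness, the probability that the chosen probe agrees with the assignment and is unexplained is at most $\epsilon/4$. The probability that it is the only explained probe is at most $1/g'$. Otherwise an error requires two explained probes. Their tables then have listed labels inducing labels $\alpha,\alpha'$ on W with $\chi_j(\alpha)=\chi_j(\alpha')$, both decoding outside $\Lambda[r(W)]$.

For any two probe numbers, the tables are independent given W, and j is independent of W and both tables. Hence the case $\alpha\ne\alpha'$ has probability at most $g'^2k^22^{1-w}$, and the case $\alpha=\alpha'$ has probability at most $g'^2\epsilon_2$. The total error is at most $\epsilon$. ∎

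COROLLARY. *There is an absolute constant a with the following property. For all k and $\epsilon>0$ there is L such that, for every fixed $\Gamma$, every $\mathcal L$ has a $(k,L,\epsilon)$-sound reader with $O(S^a)$ tables, each having $o(\log S)$ labels.*

*Proof.* Apply Lemmas 2, 3, 4, 3, 4, 3 in this order, choosing their parameters in the reverse order. The final complexity is $\mathrm{poly}(\log\log\log S)$. ∎

## 6. A WINNING STRATEGY FOR THE COLORING GAME

The sets of one color intersect pairwise. The next lemma extracts a short list from this property. Its method is that of Dinur and Safra (2005) and Dinur and Friedgut (2009). A *p-random* subset contains each element independently with probability p.

LEMMA 5. *For every $p\in(0,1)$ there is $k\ge1$ with the following property. Let $\mathcal F$ be a family of nonempty, pairwise intersecting subsets of a finite set $\Sigma$. Then there is a list of at most k elements of $\Sigma$ such that, for every $Z\subseteq\Sigma$ avoiding the list, a 1/4-random subset of Z lies in $\mathcal F$ with probability at most p.*

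*Proof.* Close $\mathcal F$ upward, and let $\mu(x)$ be the probability that an x-random subset of $\Sigma$ lies in $\mathcal F$. If $\mu(1/4)\le p$, take the empty list. Otherwise choose $x\in[1/4,1/2]$ with $\mu'(x)\le4$.

Friedgut's (1998) theorem states that a monotone family with bounded derivative at such an x agrees with a function of boundedly many coordinates, except on a set of any prescribed positive measure. Take this measure to be $p^2/2$, and let X be the set of coordinates. The approximating function equals 1 with probability at least $p/2$. So there is $X_0\subseteq X$ such that $X_0\cup A\in\mathcal F$ with probability at least $1-p$, where A is an x-random subset of $\Sigma\setminus X$.

Couple A with a disjoint 1/4-random subset A′ of $\Sigma\setminus X$. The sets $X_0\cup A$ and A′ cannot both lie in $\mathcal F$. Hence $\Pr[A'\in\mathcal F]\le p$. By monotonicity, X is the required list. ∎

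The plan is to identify a few points on which each color depends and then to avoid them. The set of avoided points has a description much too long for one reader. It is therefore compressed in t stages, with the hash function for each stage chosen after Painter is committed to its input. This follows the interactive proofs of Lund et al. (1992), as applied to arbitrary sets by Raz (2009). Turning tests into graphs goes back to Feige et al. (1996). Sharing one costly restriction among many tables is in the spirit of the amortized free bits of Håstad (1999).

*Proof of Theorem 2.*

(a) *Constants.* Put $\theta=\eta/4$. With a as in the Corollary, take $t\ge(3a+1)/\theta$. Choose p with $4p^\theta\le8^{-1/\theta}/3$, and let k be given by Lemma 5. Choose an integer $C\ge(t+1)\log_2(2k/p)$, and put

$$h=C^t,\qquad s=C^{t+1},\qquad\sigma=8^{-s/\theta},\qquad\epsilon=\frac{\sigma}{6hC^2}.$$

Let L be given by the Corollary for k and $\epsilon$. Choose w with $(thL)^22^{1-w}\le\sigma/6$, and put $\delta=1/(2hL)$. None of these constants depends on D.

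Let $\Omega=\{1,\dots,D\}^t$, $b=2\log_2N+2$ and $K=Db$. A K-bit string y is regarded as a row of b-bit entries $y[1],\dots,y[D]$. Points of $\Omega$ are also coded as K-bit strings. Fix fingerprints $\chi_r:\{0,1\}^K\to\{0,1\}^w$, for $r\le\nu$.

(b) *Blocks and phases.* The s elements of $\{1,\dots,C\}^{t+1}$ are called *slots*, and are ordered lexicographically. A *block of depth i* is the set of slots with a given prefix of length i. The h blocks of depth t are called *levels*, and are numbered $1,\dots,h$ in order.

Put $T=\lceil N^{(1+3\theta)/h}\rceil$. Index the moves lexicographically by $(\tau_1,\dots,\tau_h)\in\{1,\dots,T\}^h$. For large D their number is at most $N^{1+\eta}$. A *phase of level $\lambda$* consists of the moves with given $\tau_1,\dots,\tau_{\lambda-1}$. Fixing $\tau_\lambda$ as well gives one of its *subphases*. Thus each move lies in one current phase of each level.

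Suppose, for a contradiction, that Painter survives all the moves of the strategy now to be described.

Each phase will have a set of *valid* tuples $(y_0,\dots,y_{t-1})$ of K-bit strings. At the start of each subphase of level $\lambda$, each color c will receive a list $\Lambda_\lambda(c)$ of at most L valid tuples, as described in (d). This is done before the phase of level $\lambda+1$ is set up. Consequently, the lists of all earlier levels remain fixed during a phase. All current lists together contain at most $\delta NhL=N/2$ tuples.

(c) *Valid tuples.* Let $\beta$ be a block of depth $i+1$, where $0\le i<t$. Whenever a phase of the first level of $\beta$ begins, the following data are chosen for $\beta$, larger blocks being treated first.

Let $\mathrm{Old}(\beta)$ be the set of components $y_i$ of the tuples in the current lists of all colors at all levels preceding $\beta$. Define a row $y^*_{i+1}(x)$, depending only on $x_{i+2},\dots,x_t$, as follows.

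If $i=0$, let $y_1^*(x)[x_1]$ be $0^b$ when $x\in\mathrm{Old}(\beta)$, and $1^b$ otherwise.

If $i\ge1$, the rows $y_i^*(x)$ have been defined for the parent block. Choose a linear map $\rho_i:\{0,1\}^K\to\{0,1\}^b$ which is one-to-one on $\mathrm{Old}(\beta)\cup\{y_i^*(x)\mid x\in\Omega\}$. This set has at most 2N elements, so a random map succeeds with positive probability. Put

$$y^*_{i+1}(x)[x_{i+1}]=\rho_i(y_i^*(x)).$$

A level uses the data of the blocks containing it. Its row $y_t^*$ does not depend on x. A tuple is *valid* if $y_0$ is a point $x\in\Omega$ and

$$y_1[x_1]=1^b,\qquad y_{i+1}[x_{i+1}]=\rho_i(y_i)\quad(1\le i<t),\tag{2}$$

where $y_t$ stands for $y_t^*$. Every x outside the Old set of the enclosing block of depth 1 has the valid *true tuple* $(x,y_1^*(x),\dots,y^*_{t-1}(x))$.

The purpose of the construction is the following property.

(∗) *For every valid tuple of level $\lambda$ there is an $i<t$ such that $y_i\notin\mathrm{Old}(\beta)$, where $\beta$ is the block of depth $i+1$ containing $\lambda$.*

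To see this, suppose that all components are old. Then $y_1^*(x)[x_1]=0^b$, so $y_1\ne y_1^*(x)$. If $y_i\ne y_i^*(x)$, then $\rho_i$ separates these two strings, and (2) gives $y_{i+1}\ne y_{i+1}^*(x)$. By induction $y_t\ne y_t^*$, which is absurd.

(d) *Records and lists.* Identify a valid tuple with the word whose rth symbol is $(\chi_r(y_0),\dots,\chi_r(y_{t-1}))$. A circuit can recover the tuple, check the encoding and check (2) with $O(K^2)$ gates, which is at most $D^3$ for large D. It needs only the maps $\chi_r$ and $\rho_i$ and the single row $y_t^*$.

At the start of a phase, fix a $(k,L,\epsilon)$-sound reader for these words, as given by the Corollary. An *assertion* is a pair $(Y,A)$, where Y is a table and A is a set of its labels. A point *satisfies* it if the true label of Y for the point's true tuple lies in A. For large D, the number of possible assertions in a phase is at most

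$$O(D^{3a})\,2^{o(\log D)}\le D^{3a+1}\le N^\theta.\tag{3}$$

Let $\Omega^*$ be the set of points which are not the component $y_0$ of any tuple in a current list. It has at least $N/2$ elements, and these have true tuples at all levels. At each move, Proposer makes some assertions at every level and names the set of points of $\Omega^*$ which satisfy all of them. This set will be nonempty.

The *record* of color c in a phase consists of that level's assertions in those earlier moves of the phase which received color c. For a fixed table, the recorded sets of labels are nonempty and intersect pairwise. Indeed, two named sets of color c have a common point, and its true label lies in both sets of labels.

At the start of each subphase, apply Lemma 5 to the record of c for each table. The labels obtained are said to be *listed*. Soundness of the reader then supplies $\Lambda_\lambda(c)$.

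(e) *A trial.* One assertion for each slot is drawn as follows. Choose a uniform position r. For each level $\lambda$, draw a window $W_\lambda$ with position r. For the slots u of that level, draw tables $Y_u$ independently given $W_\lambda$.

A label of $Y_u$ has $t+1$ *keys*. Key t is the label it gives to $W_\lambda$. Keys $0,\dots,t-1$ are the components of the symbol to which that label decodes.

For each block $\beta$ of depth $i\le t$, choose independently a $p_i$-random set $H_\beta$ of possible values of key i, where

$$p_i=(p/2k)^{C^{t-i}}.$$

Let $Z_u$ be the set of labels of $Y_u$ whose key i lies in $H_\beta$ for every $i\le t$, where $\beta$ is the block of depth i containing u. Let the sets $A_u$ be independent 1/4-random subsets of the sets $Z_u$. The assertion for slot u is $(Y_u,A_u)$.

For a point of $\Omega^*$, key i of the true label is the same throughout a block of depth i. The point therefore satisfies the whole trial with probability

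$$4^{-s}\prod_{i=0}^tp_i^{\,C^i}=4^{-s}(p/2k)^{(t+1)C^t}\ge8^{-s}=\sigma^\theta.\tag{4}$$

The joint distribution of the C assertions of a level does not change during a phase of that level. Let the *weight* of a record be the probability that it contains all C of them. Say that c is *quiet* at level $\lambda$ if the weight of its record has increased by at most $\sigma/(3h)$ since the current subphase began. Weights never decrease during a phase and are at most 1. So each phase has at most $E=3h/\sigma$ subphases in which c is ever not quiet.

(f) *The main estimate. Let J be a set of at least $\theta h$ levels at which c is quiet. Then the probability that all assertions of a trial at the levels of J are in the records of c is at most $\sigma$.*

At a cost of $\sigma/3$, replace these records by their contents at the start of the current subphases. From now on only the slots in the levels of J are considered.

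Call a listed label of $Y_u$ *ordinary* if its keys $0,\dots,t-1$ form the rth symbol of a member of $\Lambda_\lambda(c)$, where $\lambda$ is the level of u. Except with probability at most $hC^2\epsilon+(thL)^22^{1-w}\le\sigma/3$, the position, windows and tables satisfy two conditions.

(i) Key t of a listed label which is not ordinary differs from key t of every listed label in the other slots of its level.

(ii) The map $\chi_r$ is one-to-one on the components of the tuples in the lists $\Lambda_\lambda(c)$.

Here (i) comes from the soundness of the readers. Fix a position, windows and tables satisfying both conditions.

For a block $\beta$ of depth $i+1\le t$, let $\mathrm{New}(\beta)$ consist of the values of key i which occur for ordinary labels in $\beta$ but not for ordinary labels in the slots preceding $\beta$. For a block consisting of one slot, let $\mathrm{New}(\beta)$ consist of the values of key t of its listed labels which are not ordinary. Blocks with the same parent have disjoint New sets, by the definition and by (i).

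Every listed label in a slot u contributes a key to $\mathrm{New}(\beta)$ for some block $\beta$ containing u. This is immediate for labels which are not ordinary. For an ordinary label, apply (∗) to the corresponding tuple, obtaining a component $y_i\notin\mathrm{Old}(\beta)$. Key i of any ordinary label preceding $\beta$ is the fingerprint of a string in $\mathrm{Old}(\beta)$ taken from a list of c. By (ii), it differs from $\chi_r(y_i)$.

Call $\beta$ *lucky* if $\mathrm{New}(\beta)$ meets the set H of its parent. These events depend on disjoint sets of independent choices, so they are independent. A block of e slots is lucky with probability at most $ke(p/2k)^e\le p^e$.

If u lies in no lucky block, then $Z_u$ contains no listed label. By Lemma 5, its assertion is then in the record with probability at most p. Given the sets H, these events are independent for different slots.

Thus, for any prescribed collection of blocks, the probability that exactly these blocks are lucky and that all the assertions are recorded is at most $p^{C\cdot\#J}\le p^{\theta s}$. There are at most 2s blocks. Summing over the collections gives at most $(4p^\theta)^s\le\sigma/3$, which proves the estimate.

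(g) *The move.* Make m independent trials, where m is the least integer with $\sigma^m\le N^{-3}$. By (4), the expected number of points of $\Omega^*$ satisfying all of them is at least $\frac12\sigma^\theta N^{1-3\theta}$. For large D this exceeds $2N^{1-\eta}$. So with probability at least $N^{-\eta}$ there are at least $N^{1-\eta}$ such points.

By (f), the probability that some color has at least $\theta h$ quiet levels at which all assertions of all m trials are recorded is at most $2^hN\cdot N^{-3}<N^{-\eta}$. Proposer can therefore choose an outcome for which the named set has at least $N^{1-\eta}$ elements and the following holds.

(∗∗) *For every color, there are fewer than $\theta h$ levels at which the color is quiet and all the move's assertions are already in its record.*

(h) *Counting the moves of one color.* For a move of color c, let $\lambda$ be the first level with an assertion not yet in the record of c. Put $\lambda=h+1$ if there is no such level. By (∗∗), c is quiet at fewer than $\theta h$ of the levels before $\lambda$.

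There are at most $(h+1)2^h$ choices for $\lambda$ and this set of quiet levels. Given these, choose $\tau_1,\dots,\tau_{\lambda-1}$ in order. There are at most T possibilities at a quiet level, and at most E at any other level. If $\lambda=h+1$, the move is now determined. Otherwise its phase of level $\lambda$ is determined, and by (3) at most $N^\theta$ moves can enlarge the record of c in that phase. Hence c is used at most

$$(h+1)2^hE^h\,T^{\theta h}N^\theta$$

times.

Summing over the colors gives $T^{h(1-\theta)}=O(N^{1+\theta})$. But $T^{h(1-\theta)}\ge N^{1+2\theta-3\theta^2}$, and $\theta<1/4$. For large D this is a contradiction. ∎

## 7. CONCLUDING REMARKS

It has been shown that the exponent in Schubert's bound is best possible for the class of optimal machines, even for the smallest representative samples of decision tables with short strict programs. It has also been shown that no optimal machine brings the exponent below 4/7.

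The two statements differ in scope. The machine of Theorem 3 depends on $\epsilon$, and it leaves only a small constant fraction of its programs to the simulation of $M_0$. On an arbitrary optimal machine, Painter may have more colors than there are points. He can then color each set by one of its elements, and Theorem 2 gives nothing. Theorem 1 avoids this difficulty by using sets with small nonempty intersections. It remains open whether the exponent is 1 for every optimal machine or depends on the machine.
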